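# On the Global Convergence and Complexity of Zeroth-Order SGD for Networks with an Output Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order stochastic gradient descent (ZO-SGD) trains a model from loss evaluations alone. On non-convex problems, its finite-time guarantees stop at stationary points unless the landscape is assumed to be benign. We show that no landscape assumption is needed for a smooth network with squared loss and an output bias. With a constant step size, no added noise and weights kept in a ball, ZO-SGD reaches an $\varepsilon$-accurate global solution from every initialization in expected time polynomial in $1/\varepsilon$. For $d$ parameters, the exponent is at most $d/4+\mathcal O(1)$ under interpolation and $d/2+\mathcal O(1)$ in general. Both leading terms are optimal among all algorithms. If a single interpolating solution is regular and the step size is below an explicit threshold, the loss of the last iterate tends to zero almost surely.

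## 1 Introduction

Training a network for regression amounts to solving

$$\min_{w}\Big\{F(w):=\frac1n\sum_{i=1}^n f(w;i)\Big\},\qquad f(w;i)=\tfrac12\|h(w;i)-y^{(i)}\|^2 .\tag{1}$$

When backpropagation is unavailable or too costly in memory, one can measure the slope of a sampled loss in a random direction and step along that direction. This is ZO-SGD (Spall, 1992; Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017). With Gaussian directions, it is the MeZO method for fine-tuning language models (Malladi et al., 2023). With exact directional derivatives, it is the forward gradient method (Baydin et al., 2022).

Most analyses treat the randomness of the direction as a cost. Another line of work asks whether an algorithm's own noise can carry it to a global minimizer. The positive answers we know of are asymptotic. They either cool the method through a decaying schedule (Maryak and Chin, 2008) or replace the true noise by an idealized one (Wojtowytsch, 2021). This leaves the following question:

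> *Does ZO-SGD, with a constant step size and only its own noise, find a global solution for an arbitrary architecture? If so, how many iterations does it need?*

Our answer starts from an observation of Nguyen and Tran (2023). If a network ends in a bias layer, then every component $f(\cdot;i)$ satisfies the Polyak-Łojasiewicz (PL) inequality, whatever the inner layers are. They use this fact to bound the loss from above. We use it to bound the noise of ZO-SGD from below.

**Contributions.**

- We prove that ZO-SGD reaches an $\varepsilon$-accurate global solution in $\mathcal O(\varepsilon^{-\kappa}/\mathrm{vol}(S_\varepsilon))$ expected iterations. Here $S_\varepsilon$ is the set of such solutions, and $\kappa$ does not depend on $d$. The result allows spurious local minima, mini-batches, finite differences and any constant step size.
- The resulting exponents are $d/4+\mathcal O(1)$ under interpolation and $d/2+\mathcal O(1)$ in general. We give matching leading-order lower bounds, and show that the dependence of $\kappa$ on the step size has the right order.
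- We prove almost sure convergence of the loss at the last iterate. Apart from the step size and the smoothing radius, the only extra hypothesis concerns the neighborhood of one solution.

These bounds are exponential in $d$, as every bound for arbitrary architectures must be. Pure random search attains the same leading exponents. What is new is that a standard local training method attains them too.

### 1.1 Related Work

**Zeroth-order methods.** Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017) bound the time needed to find a stationary point. Ren et al. (2023) reach second-order stationary points by adding a perturbation. Malladi et al. (2023) obtain global convergence when $F$ itself satisfies the PL inequality. They also observe that the admissible step size depends on an effective rank rather than on $d$.

**Global convergence through noise.** Langevin methods add noise, and their worst-case bounds are exponential in $d/\varepsilon$ (Raginsky et al., 2017). Engquist et al. (2022) obtain algebraic rates by designing state-dependent added noise. Maryak and Chin (2008) show that simultaneous perturbation with decaying gains can converge globally in probability without added noise. A recent paper (arXiv:2612.19924) relates ZO-SGD with noisy observations to a logarithmically cooled annealing diffusion.

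The closest work is that of Wojtowytsch (2021). He proves almost sure global convergence at a constant step size for a model in which the noise scales with the loss. That noise is assumed to be able to jump into the low-loss set, and the loss is assumed to be well behaved where it is small and where it is large. Our Theorem 2 follows his scheme of repeated escape and eventual absorption. We derive the escape property for the actual algorithm and quantify it.

**Multiplicative noise.** Random linear recursions have power-law tails (Kesten, 1973). This has been used to explain heavy tails and basin hopping in stochastic optimization (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). Mori et al. (2022) derive power-law escape rates in a diffusion model. Our Lemma 5 shows that the output bias supplies such a recursion in every architecture.

**Component PL and star conditions.** Nguyen and Tran (2023) combine their PL inequality with a star-smooth-convex condition, which asks the component gradients to point away from a solution, up to a slack, along the whole trajectory. We assume no such condition. An inequality of this kind holds automatically when the bias is large, and we show that ZO-SGD visits that region.

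## 2 Theoretical Setting

Write $w=(\theta,b)\in\mathbb R^m\times\mathbb R^q$, where $b$ is the output bias, and let $d=m+q$. For a nonempty batch $I\subseteq[n]$, let $f(w;I)$ be the average of $f(w;i)$ over $i\in I$. Let $P_{\mathcal W}$ be the projection onto

$$\mathcal W=\{\|\theta\|\le R\}\times\{\|b\|\le B\}.$$

In the *projected version* of the method, $R\ge1$ and $B$ are finite. In the *unprojected version*, $R=B=\infty$.

> **Algorithm 1 (ZO-SGD).** Choose $w_0\in\mathcal W$ and $\eta>0$. For $t=0,1,\dots$:
>
> 1. Take a batch $I_t$ and a smoothing radius $\delta_t\ge0$. Then draw $u_t\sim\mathcal N(0,\mathrm{Id}_d)$.
> 2. Set $D_t=\dfrac{f(w_t+\delta_tu_t;I_t)-f(w_t-\delta_tu_t;I_t)}{2\delta_t}$, or $D_t=\langle\nabla f(w_t;I_t),u_t\rangle$ if $\delta_t=0$.
> 3. Set $w_{t+1}=P_{\mathcal W}(w_t-\eta D_tu_t)$.

We write $\mathcal F_t$ for the history before step $t$.

**Assumption 1.** The residuals have the form $r_i(w):=h(w;i)-y^{(i)}=g_i(\theta)+b$, where each $g_i:\mathbb R^m\to\mathbb R^q$ is $C^2$.

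In the projected version, set $R_0=R$ and $B_0=B$. In the unprojected version, let $R_0,B_0\ge1$ be arbitrary finite numbers. On the ball $\|\theta\|\le R_0+2$, let $M,L,\beta\ge1$ bound $\|g_i\|$, the operator norm of the Jacobian $A_i(\theta):=Dg_i(\theta)$, and the Lipschitz constant of $A_i$, respectively. Define

$$H=M+1+L(2R_0+1),\qquad \mathcal W_0=\{\|\theta\|\le R_0,\ \|b\|\le M+1\},\qquad \rho(w)=\max_i\|r_i(w)\| .$$

In the projected version **we always require $B\ge3H$**, so that the constraint on the bias is loose.

Unless stated otherwise, the positive constants $c,C,\delta_0$ depend only on $m,q,n,\eta,R_0,B_0,M,L,\beta$ and on the numbers $\ell,p_0$ below.

### 2.1 PL Condition over a Window of Batches

**Assumption 2.** The batches are independent of the directions. There are $\ell\in\mathbb N$ and $p_0>0$ such that, for every $t$ and conditionally on $\mathcal F_t$, the indicator vectors of $I_t,\dots,I_{t+\ell-1}$ span $\mathbb R^n$ with probability at least $p_0$.

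Single samples taken in any sequence of permutations satisfy this with $\ell=2n$ and $p_0=1$. For $1\le s<n$, the indicators of the $s$-element subsets span $\mathbb R^n$. Hence the assumption also holds for independent uniform batches of size $s$, and for random reshuffling into batches of size $s$.

The next lemma is the argument behind Theorem 1 of Nguyen and Tran (2023), stated for batches.

**Lemma 1.** *There is $\mu\in(0,1]$, depending only on $n$, such that whenever the indicators of $I_1,\dots,I_\ell$ span $\mathbb R^n$,*

$$\max_s\|\nabla_bf(w;I_s)\|\ge\mu\,\rho(w)\qquad\text{for all }w .$$

*Proof.* The gradient $\nabla_bf(w;I)$ is the mean of $r_i(w)$ over $I$. By the spanning property, each $r_i(w)$ is a fixed linear combination of these means. There are only finitely many spanning families of subsets of $[n]$. ∎

### 2.2 A Star Condition at Large Bias

**Lemma 2.** *If $\|\theta\|\le R_0+1$ and $\|b\|\ge3H$, then $\langle\nabla f(w;I),w-z\rangle\ge2$ for every batch $I$ and every $z\in\mathcal W_0$.*

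*Proof.* For $z=(\theta_z,b_z)$,

$$\langle\nabla f(w;i),w-z\rangle=\big\langle b+g_i(\theta),\ b-b_z+A_i(\theta)(\theta-\theta_z)\big\rangle .$$

Both vectors on the right are within distance $H$ of $b$. Their inner product is therefore at least $\|b\|^2-2H\|b\|-H^2\ge2H^2\ge2$. Average over $i\in I$. ∎

### 2.3 Regular Solutions

Let $r(w)\in\mathbb R^{nq}$ be the vector of all residuals.

**Definition 1.** A point $w_*$ in the interior of $\mathcal W$ is a *regular solution of rank $k$* if $r(w_*)=0$ and $Dr$ has constant rank $k$ near $w_*$. It is *stable* if, in addition,

$$\eta\,(k+2)\max_i\|Dr_i(w_*)\|^2<2 .$$

Since $k\le nq$, this step size threshold does not shrink with $d$. Definition 1 is used only for the last iterate.

## 3 Convergence to a Global Solution

Set

$$X=L\big(4\sqrt q+\sqrt{2\log(16n)}\big),\qquad \kappa=\max\Big\{128X^2,\ \frac5{2\eta}\Big\}.$$

Thus $\kappa=\mathcal O(1/\eta+L^2(q+\log n))$, with an absolute hidden constant. Our first result says that an iterate with loss above $\varepsilon$ can move to any part of $\mathcal W_0$, with probability polynomial in $\varepsilon$.

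**Lemma 3.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1/2]$. Suppose that*

$$\delta_s^2\le\delta_0^2\min\{1,\rho(w_s)\}\quad\text{at every }s\ge t\text{ with }\rho(w_s)\ge\sqrt\varepsilon .\tag{2}$$

*If $F(w_t)>\varepsilon$, $\|\theta_t\|\le R_0$ and $\|b_t\|\le B_0$, then for every Borel set $S\subseteq\mathcal W_0$,*

$$\mathbb P\big(w_s\in S\text{ for some }s\in[t,t+N_\varepsilon]\ \big|\ \mathcal F_t\big)\ge c\,\varepsilon^{\kappa-1/2}\,\mathrm{vol}(S),$$

*where $N_\varepsilon=\ell+4+\lceil\log_{10}\varepsilon^{-1/2}\rceil$.*

For the projected version, define

$$F_*=\min_{\mathcal W}F,\qquad S_\varepsilon=\{w\in\mathcal W:F(w)\le F_*+\varepsilon\},\qquad T_\varepsilon=\inf\{t:w_t\in S_\varepsilon\}.$$

Applying Lemma 3 repeatedly gives our main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\varepsilon\in(0,1/2]$. Run the projected version with any $\eta>0$, any $w_0\in\mathcal W$ and $\delta_t\le\delta_0\varepsilon^{1/4}$. Then*

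$$\mathbb E\,T_\varepsilon\le\frac{C\,\varepsilon^{-\kappa}}{\mathrm{vol}(S_\varepsilon)} .$$

**Corollary 1.** *In the setting of Theorem 1,*

$$\mathbb E\,T_\varepsilon\le C\,\varepsilon^{-(d+1)/2-\kappa}.$$

*If $F_*=0$, then also*

$$\mathbb E\,T_\varepsilon\le C\,\varepsilon^{-(d+nq+1)/4-\kappa}.$$

These bounds concern the best iterate. Under interpolation the noise vanishes at the solutions, which lets us control the last iterate as well.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that a stable regular solution exists. Run either version from any $w_0\in\mathcal W$, with*

$$\delta_t\le a_t\min\{1,f(w_t;I_t)^{1/2}\}\tag{3}$$

*for a deterministic sequence $a_t\in[0,1]$ tending to zero. Then, almost surely:*

1. *Every accumulation point of $(w_t)$ has zero loss. In particular, $F(w_t)\to0$ in the projected version.*
2. *If some accumulation point is a stable regular solution, then $w_t$ converges to it and $F(w_t)$ decays geometrically.*

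The forward gradient method, with $\delta_t=0$, satisfies the smoothing conditions of both theorems. Regularity holds for generic labels, by the argument of Cooper (2021).

**Corollary 2.** *Let Assumptions 1 and 2 hold with a $C^\infty$ network. For Lebesgue-almost every label vector the following is true. If an interior point of $\mathcal W$ fits the labels exactly and*

$$\eta<\frac{2}{(nq+2)(L^2+1)},$$

*then the projected version with (3) satisfies $F(w_t)\to0$ almost surely, from every initialization.*

**Table 1.** Guarantees for non-convex problems. The rows use different assumptions, so the comparison is only indicative.

| Method | Reference | Iterations | Global solution | Spurious minima allowed |
|---|---|---|---|---|
| ZO-SGD | Ghadimi and Lan (2013) | $\mathcal O(d/\varepsilon^2)$ for $\Vert\nabla F\Vert^2\le\varepsilon$ | no | yes |
| ZO-SGD, PL loss | Malladi et al. (2023) | $\mathcal O(\log(1/\varepsilon))$ | yes | no |
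| Langevin | Raginsky et al. (2017) | $\exp(\tilde{\mathcal O}(d/\varepsilon))$ | yes | yes |
| Decaying gains | Maryak and Chin (2008) | asymptotic | yes | yes |
| Idealized noise | Wojtowytsch (2021) | asymptotic | yes | yes |
| **ZO-SGD, output bias** | **Corollary 1** | $\varepsilon^{-d/2-\mathcal O(1)}$, or $\varepsilon^{-d/4-\mathcal O(1)}$ if $F_*=0$ | yes | yes |

***Computational complexity.*** Each iteration uses two batch losses. The terms written $\mathcal O(1)$ depend on $\eta,L,n,q$ but not on $d$. The prefactor $C$ is uniform over all networks with the stated bounds. It does depend on $d$, and we do not track that dependence.

## 4 Lower Bounds and Examples

Neither the leading term of the exponent nor the term of order $1/\eta$ can be removed. The first part below is the hidden-bump argument of Nemirovski and Yudin (1983), adapted to Assumption 1.

**Theorem 3.** *The following statements hold for all sufficiently small $\varepsilon$.*

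1. *Let $n\ge2$ and $R=M=L=\beta=1$. Consider any randomized algorithm that accesses the $g_i$ through their values and derivatives at query points. On some network it needs at least $c\varepsilon^{-m/2}$ queries in expectation to query a point of $S_\varepsilon$. On some network with $F_*=0$ it needs at least $c\varepsilon^{-m/4}$.*
2. *Let $\eta\le1/200$. There is a network with $m=q=R=1$, $n=3$, $F_*=0$ and $M,L,\beta$ bounded by absolute constants, on which the following holds. Algorithm 1, with $w_0=0$, $\delta_t=0$ and single samples in any fixed sequence of permutations, has $\mathbb E\,T_\varepsilon\ge c\,\varepsilon^{-1/(200\eta)}$.*

The networks in part 1 have locally constant $g_i$ outside a small ball, and satisfy $\sum_ig_i=0$. Start at $b=0$, with $\theta$ outside the closure of that ball. Three nearby methods then fail:

- First-order SGD never changes $\theta$, whatever the step sizes and data order.
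- The forward gradient method with the bias frozen never moves.
- The full-batch forward gradient method never moves.

So Theorem 1 needs the random direction, the trainable bias and the sampling of the data.

## 5 Conclusion and Future Research

An output bias keeps the noise of ZO-SGD active wherever the loss is positive. We have shown that this makes the method a global optimizer for every smooth architecture with squared loss, and that its complexity exponent is optimal up to an additive term independent of the dimension.

The mechanism is a rare burst produced by the Gaussian tails, so the result says little about short training runs. The finite-time bound uses the projection. Without it, Theorem 2 does not exclude divergence to infinity. It remains open to determine the exact additive term in the exponent, to treat the last iterate when no solution is regular, and to handle the cross-entropy loss.

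---

# Supplementary Material

## A Preliminary results for Algorithm 1

This section studies one step from a point $w$ with $\|\theta\|\le R_0+1$, using an arbitrary batch $I$ and a radius $\delta\le1$. We write $\rho=\rho(w)$ and $u=(v,\xi)\in\mathbb R^m\times\mathbb R^q$. The difference quotient is $D(u)$, and the step before projection is $\Delta(u)=-\eta D(u)u$. Note that $\|\nabla f(w;I)\|\le(L+1)\rho$.

Suppose that $\delta>0$ and $\delta\|u\|\le1$, and put $r_i^\pm=r_i(w\pm\delta u)$. Then $D(u)$ is the average over $i\in I$ of

$$\Big\langle\frac{r_i^++r_i^-}2,\ \frac{r_i^+-r_i^-}{2\delta}\Big\rangle .$$

By Taylor's theorem, the first factor is within $\beta\delta^2\|v\|^2/2$ of $r_i(w)$. The second is within $\beta\delta\|v\|^2/2$ of $\xi+A_iv$. Therefore

$$|D(u)-\langle\nabla f(w;I),u\rangle|\le C(1+\|u\|)^4(\delta^2+\delta\rho).\tag{4}$$

This also holds when $\delta=0$.

For the rest of this section, assume $\delta^2\le\delta_0^2\min\{1,\rho\}$. The right side of (4) is then at most $C\delta_0(1+\|u\|)^4\rho$. In Lemmas 3–6, every direction we use is bounded by a constant independent of $\delta_0$. We choose $\delta_0$ last, so this error is as small a fixed multiple of $\rho$ as we need.

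The first lemma moves the bias while leaving $\theta$ almost unchanged.

**Lemma 4.** *Fix $a\in(0,1]$ and $K\ge1$. Suppose that $\bar r:=\nabla_bf(w;I)$ satisfies $\|\bar r\|\ge a\rho>0$. Let $e=\bar r/\|\bar r\|$ and $0\le x\le K\rho$. If $\delta_0$ is small enough in terms of $a$ and $K$, then with probability at least $c(a,K)>0$,*

$$\|\Delta(u)+(0,xe)\|\le a\rho .$$

*Proof.* Let $u^\circ=(0,\lambda e)$, where $\lambda\ge0$ and $\eta\lambda^2\|\bar r\|=x$. Then $\lambda\le\sqrt{K/(\eta a)}$, and

$$-\eta\langle\nabla f(w;I),u^\circ\rangle u^\circ=-(0,xe).$$

On the unit ball around $u^\circ$, the map $u\mapsto\eta\langle\nabla f(w;I),u\rangle u$ has Lipschitz constant at most $C(a,K)\rho$. Together with (4), this gives the claim for all $u$ in a ball of fixed radius around $u^\circ$. The Gaussian measure of that ball is bounded below. ∎

Say that $w$ is *aligned at level $x>0$* if there is a unit vector $e$ such that

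$$\|r_j(w)-xe\|\le x/4\qquad\text{for all }j\in[n].$$

In that case $3x/4\le\rho\le5x/4$, and every batch satisfies $\|\nabla_bf(w;I)\|\ge3x/4\ge3\rho/5$.

The next lemma amplifies an aligned residual. Its success probability depends on neither $d$ nor $x$.

**Lemma 5.** *There are constants $C_1$ and $\gamma$, with $(11+2C_1)\gamma\le1/4$, such that the following holds. Suppose $w\in\mathcal W$ is aligned at level $x\le\gamma$. Then, with probability at least $10^{1-2\kappa}$, the next iterate $w^+$ is aligned at some level $x^+\ge10x$ and $\|w^+-w\|\le C_1x$.*

*Proof.* Put $\lambda=\langle e,\xi\rangle$ and $\Lambda=\sqrt{8\kappa}=\max\{32X,\sqrt{20/\eta}\}$. Consider the four conditions

$$\max_j\|A_jv\|\le X,\qquad\|\xi-\lambda e\|\le4\sqrt q,\qquad|\langle\theta,v\rangle|\le4\|\theta\|,\qquad\|v\|^2\le16m .$$

The function $v\mapsto\|A_jv\|$ is $L$-Lipschitz and has mean at most $L\sqrt q$. By Gaussian concentration and a union bound, the first condition fails with probability at most $1/16$. By Markov's inequality, so does each of the others.

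All four conditions are independent of $\lambda$. We also require $\lambda\in[\Lambda,\Lambda+1]$. Since $\Lambda\ge128$, the whole event has probability at least

$$\tfrac34(2\pi)^{-1/2}\exp\big(-(\Lambda+1)^2/2\big)\ge10^{1-\Lambda^2/4}=10^{1-2\kappa}.$$

We work on this event from now on.

For each $i$ we have $\|\xi+A_iv-\lambda e\|\le2X$, so

$$\langle r_i(w),\xi+A_iv\rangle\ge\tfrac34x\lambda-\tfrac52xX\ge\big(\tfrac34-\tfrac5{64}\big)x\lambda .$$

Take $\delta_0$ so that the error in (4) is at most $\rho$, which is at most $x\lambda/100$. Then $\sigma:=\eta D(u)$ satisfies

$$\eta x\lambda/2\le\sigma\le Cx .$$

In particular $\|\Delta(u)\|\le C_1x$, with $C_1$ independent of $\gamma$. The projection does not lengthen the step.

Since $\|b\|\le M+5x/4$, the bias constraint is inactive when $\gamma$ is small. If $R<\infty$, the projection moves $\theta-\sigma v$ by

$$(\|\theta-\sigma v\|-R)_+\le\frac{(\|\theta-\sigma v\|^2-R^2)_+}{2R}\le4\sigma+8m\sigma^2 .$$

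Taylor's theorem now gives, for every $j$ and for $\gamma$ small enough,

$$\|r_j(w^+)-r_j(w)+\sigma\lambda e\|\le2X\sigma+L(4\sigma+8m\sigma^2)+8\beta m\sigma^2\le4X\sigma .$$

Set $x^+=\sigma\lambda$. Then $x^+\ge\eta\lambda^2x/2\ge10x$, and

$$\|r_j(w^+)+x^+e\|\le\tfrac54x+4X\sigma\le\tfrac18x^++\tfrac18x^+ .$$

So $w^+$ is aligned at level $x^+$, with unit vector $-e$. Finally, decrease $\gamma$ so that $(11+2C_1)\gamma\le1/4$. ∎

From a point with large bias, one step reaches all of $\mathcal W_0$.

**Lemma 6.** *If $3H\le\|b\|\le2B_0+3H+4$, then $\mathbb P(w^+\in S)\ge c\,\mathrm{vol}(S)$ for every Borel set $S\subseteq\mathcal W_0$.*

*Proof.* Let $\Phi(u)=w+\Delta(u)$. Fix $z\in\mathcal W_0$ and put $y=w-z$. For $\tau\ge0$,

$$\Phi(\tau y)=w-\phi(\tau)y,\qquad\text{where }\phi(\tau)=\eta\tau D(\tau y).$$

The function $\phi$ is continuous and $\phi(0)=0$. By Lemma 2 and (4), $\phi(\eta^{-1/2})\ge1$ for small $\delta_0$. Hence $\Phi(\tau y)=z$ for some $\tau\le\eta^{-1/2}$.

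It follows that $\mathcal W_0\subseteq\Phi(U)$ for a centered ball $U$ of constant radius. On $U$, the gradient

$$\nabla_uD(u)=\tfrac12\big(\nabla f(w+\delta u;I)+\nabla f(w-\delta u;I)\big)$$

is bounded, so $\Phi$ is $C$-Lipschitz there. Since $S=\Phi(U\cap\Phi^{-1}(S))$, we obtain

$$\mathrm{vol}(S)\le C^d\,\mathrm{vol}(U\cap\Phi^{-1}(S)).$$

The Gaussian density is bounded below on $U$, and the projection fixes every point of $S$. This proves the claim. ∎

## B Main results: Proofs of Lemma 3, Theorems 1 and 2, and Corollaries 1 and 2

### B.1 Proof of Lemma 3

With conditional probability at least $p_0$, the next $\ell$ batches span $\mathbb R^n$. We condition on the entire batch sequence and assume that they do. The future directions remain independent Gaussians. We prescribe them in four stages. Every step we use starts from a point with $\rho\ge\sqrt\varepsilon$ and $\|\theta\|\le R_0+1$, so (2) allows us to apply Appendix A.

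*Stage 1: wait for a batch with a large bias gradient.* Let $\rho_t=\rho(w_t)$. Then $\sqrt{2\varepsilon}\le\rho_t\le M+B_0$. By Lemma 1, some $s\in[t,t+\ell)$ satisfies $\|\nabla_bf(w_t;I_s)\|\ge\mu\rho_t$.

By (4), a step with $\|u\|\le1$ has length at most $C\rho\|u\|$. Require $u_t,\dots,u_{s-1}$ to have norm below a small constant, which happens with probability at least $c$. Up to time $s$, the iterate then moves by at most $1/4$, and each residual changes by at most $\mu\rho_t/4$. Consequently

$$\rho(w_s)\ge\tfrac34\rho_t\ge\sqrt\varepsilon,\qquad\|\nabla_bf(w_s;I_s)\|\ge\tfrac34\mu\rho_t\ge\tfrac\mu2\rho(w_s).$$

*Stage 2: amplify the residual.* Skip this stage if $\rho:=\rho(w_s)\ge\gamma$. Otherwise apply Lemma 4 with $x=10\rho$ and $a=\min\{\mu/2,1/(L+1)\}$.

The step has length at most $11\rho$, and the bias constraint is inactive. The projection does not increase the movement of $\theta$. Every new residual is therefore within $\rho+(L+1)a\rho\le2\rho$ of $-10\rho e$. So, with probability at least $c$, the new iterate is aligned at level $10\rho$.

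Now apply Lemma 5 until the level exceeds $\gamma$. This takes at most $\lceil\log_{10}\varepsilon^{-1/2}\rceil$ steps. They all succeed with probability at least

$$\big(10^{1-2\kappa}\big)^{\lceil\log_{10}\varepsilon^{-1/2}\rceil}\ge c\,\varepsilon^{\kappa-1/2}.$$

The levels grow geometrically, so the total movement in this stage is at most $(11+2C_1)\gamma\le1/4$.

*Stage 3: make the bias large.* Whether or not Stage 2 was skipped, the current point $w$ and batch $I$ satisfy

$$\|w-w_t\|\le\tfrac12,\qquad\tfrac\gamma2\le\rho(w)\le M+B_0+1,\qquad\|\nabla_bf(w;I)\|\ge\tfrac\mu2\rho(w).$$

Apply Lemma 4 with

$$x=B_0+3H+2,\qquad K=2x/\gamma,\qquad a=\min\Big\{\frac\mu2,\ \frac1{4(M+B_0+1)}\Big\}.$$

With probability at least $c$, the next iterate has $\|\theta\|\le R_0+1$ and $3H\le\|b\|\le2B_0+3H+4$. The lower bound on $\|b\|$ survives the projection because $B\ge3H$.

*Stage 4: land in $S$.* By Lemma 6, the following iterate lies in $S$ with probability at least $c\,\mathrm{vol}(S)$.

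The four stages use at most $N_\varepsilon$ steps. Multiplying their conditional probabilities proves the lemma. ∎

### B.2 Proof of Theorem 1

Let $\bar g=\frac1n\sum_ig_i$. Then

$$F(\theta,b)=F(\theta,-\bar g(\theta))+\tfrac12\|b+\bar g(\theta)\|^2 .\tag{5}$$

For $\|\theta\|\le R$, the point $(\theta,-\bar g(\theta))$ belongs to $\mathcal W$. So every $w\in S_\varepsilon$ has $\|b+\bar g(\theta)\|\le\sqrt{2\varepsilon}\le1$, and hence $S_\varepsilon\subseteq\mathcal W_0$.

The bound $\delta_t\le\delta_0\varepsilon^{1/4}$ implies (2). Moreover $F(w_t)>\varepsilon$ whenever $t<T_\varepsilon$. By Lemma 3, each successive window of $N_\varepsilon$ steps reaches $S_\varepsilon$ with conditional probability at least $c\varepsilon^{\kappa-1/2}\mathrm{vol}(S_\varepsilon)$. Therefore

$$\mathbb E\,T_\varepsilon\le\frac{N_\varepsilon}{c\,\varepsilon^{\kappa-1/2}\,\mathrm{vol}(S_\varepsilon)} .$$

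The theorem follows from $N_\varepsilon\le C\varepsilon^{-1/2}$. ∎

### B.3 Proof of Corollary 1

Let $w_*=(\theta_*,b_*)$ minimize $F$ on $\mathcal W$. By (5), $\|b_*\|\le M$. Let $V$ be a subspace of dimension $k$ containing $(\theta_*,0)$. For $\tau\in(0,1]$ and a constant $a\in(0,1/4]$, consider the points

$$w=w_*-a\tau(\theta_*,0)+y+z,\qquad y\in V,\quad\|y\|\le a^2\tau,\quad z\perp V,\quad\|z\|\le a\sqrt\tau .$$

They form a set of volume at least $c\tau^{(d+k)/2}$.

These points lie in $\mathcal W$. Indeed, the $\theta$-component $z_\theta$ of $z$ is orthogonal to $\theta_*$, so

$$\|(1-a\tau)\theta_*+z_\theta\|^2\le(1-a\tau)R^2+a^2\tau\le R^2(1-3a\tau/4).$$

Hence $\|\theta\|\le R(1-3a\tau/8)+a^2\tau\le R$. Also $\|b\|\le M+1$. Writing $P_V$ for the projection onto $V$, the points further satisfy

$$\|P_V(w-w_*)\|+\|w-w_*\|^2\le Ca\tau .\tag{6}$$

For the general bound, take $V=\mathrm{span}\{(\theta_*,0)\}$ and $\tau=\varepsilon$. First-order optimality gives $\nabla F(w_*)\in V$. By (6) and Taylor's theorem, $F(w)-F_*\le Ca\varepsilon\le\varepsilon$ for small $a$. Thus $\mathrm{vol}(S_\varepsilon)\ge c\varepsilon^{(d+1)/2}$.

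If $F_*=0$, add the rows of $Dr(w_*)$ to $V$, so that $k\le nq+1$, and take $\tau=\sqrt\varepsilon$. Now (6) gives $\rho(w)\le Ca\sqrt\varepsilon$, so $F(w)\le\varepsilon$ for small $a$. Thus $\mathrm{vol}(S_\varepsilon)\ge c\varepsilon^{(d+nq+1)/4}$.

Both claims follow from Theorem 1. ∎

### B.4 Proof of Theorem 2

We first show that a stable regular solution captures nearby iterates. Results of this type are known for first-order SGD; see Chemnitz and Engel (2024). In this subsection, constants may also depend on the network and on $w_*$.

**Lemma 7.** *Let $w_*$ be a stable regular solution, and let (3) hold. There is an open ball $S$ around $w_*$ with the following property. If $w_t\in S$, then with conditional probability at least $1/2$ the iterates converge and the loss decays geometrically to zero.*

*Proof.* Let $J=Dr(w_*)$, with blocks $J_i$, and let $L_*=\max_i\|J_i\|$. Let $J^\dagger$ be the pseudoinverse, $P=J^\dagger J$, and $z(w)=J^\dagger r(w)$.

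By the constant rank theorem, $r$ maps a neighborhood of $w_*$ onto a submanifold tangent to $\mathrm{range}(J)$ at $0$. So, as $w\to w_*$,

$$r(w)=Jz(w)+o(\|r(w)\|).\tag{7}$$

In particular, $\|z(w)\|$ and $\rho(w)$ are comparable near $w_*$.

*The linearized recursion.* On the $k$-dimensional space $\mathrm{range}(P)$, consider

$$z^+=z-\eta\langle G,u\rangle Pu,\qquad G=\frac1{|I|}\sum_{i\in I}J_i^\top J_iz .\tag{8}$$

We have $\|G\|^2\le L_*^2\langle G,z\rangle$, which is the star-smooth-convex inequality for the linearized loss. Since $\mathbb E[\langle G,u\rangle^2\|Pu\|^2]=(k+2)\|G\|^2$,

$$\mathbb E\|z^+\|^2\le\|z\|^2-\eta\big(2-\eta(k+2)L_*^2\big)\langle G,z\rangle .$$

So each step either has $G=0$ and fixes $z$, or strictly decreases the second moment.

A spanning family of batches covers $[n]$, and $J$ is injective on $\mathrm{range}(P)$. By homogeneity and compactness of the unit sphere, a spanning block of $\ell$ steps multiplies the second moment by at most some $\vartheta_0<1$. Under Assumption 2, a block therefore multiplies it by at most $\vartheta_1:=1-p_0(1-\vartheta_0)<1$.

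*One block of the true recursion.* Start from $w$ near $w_*$, and let $\rho=\rho(w)$. If $\rho=0$, then (3) shows that the iterate never moves. So assume $\rho>0$.

By (3) and (4), a step from a nearby point $w'$ has length at most $C(1+\|u\|)^5\rho(w')$, provided that $\rho(w')\|u\|\le1$. Define

$$Z=\prod_{s\text{ in the block}}C_2(1+\|u_s\|)^5$$

for a large constant $C_2$, and call the block *good* if $Z\sqrt\rho\le1$. By induction over the steps of a good block, the displacement from $w$ and the residual norms stay below $Z\rho\le\sqrt\rho$. The proviso above holds at each step, and the projection is inactive. By Markov's inequality, the block is bad with probability at most $\rho\,\mathbb EZ^2\le C\rho$.

Let $\hat w$ be the point at the end of the block. Suppose all directions in the block have norm at most a fixed $U$. Then (3), (4) and (7) show that $z(\hat w)$ differs by $o(\|z(w)\|)$ from the result of running (8) from $z(w)$. This is uniform over the batches, the smoothing radii and those directions.

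The other good blocks contribute at most $C\|z(w)\|^2\,\mathbb E[Z^2;\max_s\|u_s\|>U]$ to the second moment. First choose $U$ large, and then a small ball $\mathcal U$ around $w_*$. We obtain $\vartheta<1$ such that

$$\mathbb E\big[\|z(\hat w)\|^2;\ \text{good}\big]\le\vartheta\|z(w)\|^2\qquad\text{for all }w\in\mathcal U .$$

*Iteration.* Let $\rho_j$ be the value of $\rho$ at the start of block $j\ge0$. Let $E_j$ be the event that all earlier blocks are good and that blocks $0,\dots,j$ start in $\mathcal U$. Then

$$\mathbb E[\rho_j^2;E_j]\le C\vartheta^j\rho_0^2 .\tag{9}$$

The probability of a bad block before leaving $\mathcal U$ is at most $C\sum_j\mathbb E[\rho_j;E_j]\le C\rho_0$. Up to the first bad block or exit, the sum of the block displacements has expectation at most $\sum_j\mathbb E[\sqrt{\rho_j};E_j]\le C\sqrt{\rho_0}$.

Hence, from a small enough ball $S$, all the events $E_j$ occur with probability at least $1/2$. By (9), the series $\sum_j\vartheta^{-j/2}\rho_j^2\mathbf 1_{E_j}$ is almost surely finite. So on $\bigcap_jE_j$ the residuals and the block displacements decay geometrically. ∎

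*Proof of Theorem 2.* Let $\mathcal C$ be the event that the iterates converge and the loss decays geometrically to zero. Let $S$ be the ball of Lemma 7 for the given solution $w_*$. In the unprojected version take $R_0>\|\theta_*\|$. Since $\|b_*\|\le M$, we may shrink $S$ so that $S\subseteq\mathcal W_0$.

Fix $\varepsilon\in(0,1/2]$. For large $t$ we have $a_t\le\delta_0$, and then (3) implies (2). By Lemmas 3 and 7, there is $c_\varepsilon>0$ such that $\mathbb P(\mathcal C\mid\mathcal F_t)\ge c_\varepsilon$ at every large $t$ with

$$F(w_t)>\varepsilon,\qquad\|\theta_t\|\le R_0,\qquad\|b_t\|\le B_0 .\tag{10}$$

By Lévy's zero-one law, $\mathbb P(\mathcal C\mid\mathcal F_t)\to\mathbf 1_{\mathcal C}$ almost surely. So (10) holds only finitely often outside $\mathcal C$. It also holds only finitely often on $\mathcal C$, because the loss tends to zero there.

Let $\varepsilon\to0$ along a sequence and, in the unprojected version, let $R_0,B_0\to\infty$. This shows that almost surely no accumulation point has positive loss. In the projected version, compactness gives $F(w_t)\to0$. This proves part 1.

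For part 2, let $O$ be the union of the balls given by Lemma 7 over all stable regular solutions. If one of these solutions is an accumulation point, then $w_t\in O$ infinitely often. Thus $\mathbb P(\mathcal C\mid\mathcal F_t)\ge1/2$ infinitely often, and Lévy's law shows that $\mathcal C$ occurs almost surely on that event. ∎

### B.5 Proof of Corollary 2

By Sard's theorem, almost every label vector is a regular value of the map $w\mapsto(h(w;i))_{i\le n}$. For such labels, $Dr$ has full row rank $nq$ at every interpolating point, and hence in a neighborhood of it. In addition, $\|Dr_i\|^2\le L^2+1$ on $\mathcal W$. So an interior interpolating point is a stable regular solution, and Theorem 2 applies. ∎

## C Lower bounds: Proof of Theorem 3

### C.1 Proof of part 1

Let $\varphi(x)=(1-\|x\|^2)_+^3$. This function is $C^2$, with $\|\nabla\varphi\|\le2$ and $\|\nabla^2\varphi\|\le6$. For small $a>0$, put $\varrho=\sqrt{6a}$. The unit ball of $\mathbb R^m$ contains $N\ge c\varrho^{-m}$ disjoint balls of radius $\varrho$.

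Let $\zeta$ be the center of one of these balls, and let $e_1$ be the first basis vector of $\mathbb R^q$. For $y\in\{a,1\}$, define

$$g_1(\theta)=-g_2(\theta)=\Big(y-a\,\varphi\Big(\frac{\theta-\zeta}\varrho\Big)\Big)e_1,\qquad g_i=0\quad(i>2).$$

These networks satisfy the bounds $M=L=\beta=1$, and

$$F(\theta,b)=\tfrac12\|b\|^2+\tfrac1n\|g_1(\theta)\|^2 .$$

- For $y=1$, take $a=2n\varepsilon$. Outside the chosen ball, $F-F_*\ge(2a-a^2)/n>\varepsilon$. Here $N\ge c\varepsilon^{-m/2}$.
- For $y=a$, take $a=\sqrt{2n\varepsilon}$. Then $F_*=0$, and $F\ge2\varepsilon$ outside the chosen ball. Here $N\ge c\varepsilon^{-m/4}$.

Choose the ball uniformly at random. Until a query falls inside it, the answers do not depend on which ball was chosen. For any fixed random seed, the first such query therefore has expected index at least $N/2$. Averaging over the seed shows that some fixed ball needs at least $N/2$ queries in expectation. ∎

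### C.2 Proof of part 2

Fix smooth functions $\psi,\chi$ with $\psi(\theta)=\theta$ and $\chi(\theta)=1$ for $|\theta|\le1/4$, and with $\psi(1/2)=\chi(1/2)=0$. Let

$$g_1=\psi,\qquad g_2=-\psi,\qquad g_3=a\chi,\qquad a=4\sqrt\varepsilon .$$

The point $(1/2,0)$ has zero loss. For $|\theta|\le1/4$,

$$F=\tfrac16\big(2b^2+2\theta^2+(b+a)^2\big)\ge a^2/9>\varepsilon .$$

Set $z_1=(1,1)$, $z_2=(-1,1)$ and $z_3=(0,1)$, and let $i_t$ be the sampled index. Consider the affine recursion

$$x_{t+1}=x_t-\eta\big(\langle z_{i_t},x_t\rangle+a\mathbf 1_{\{i_t=3\}}\big)\langle z_{i_t},u_t\rangle u_t,\qquad x_0=0 .\tag{11}$$

The iterates of Algorithm 1 agree with $x_t$ for as long as $\|x_t\|\le1/4$.

Let $p=1/(100\eta)\ge2$. We first study one step of (11) with $a=0$, from a unit vector $x$. Put $\sigma=\langle z_i,x\rangle$. The increment $\Delta$ satisfies

$$\mathbb E\langle x,\Delta\rangle=-\eta\sigma^2,\qquad\|\Delta\|\le\sqrt2\,\eta|\sigma|\|u\|^2\le2\eta\|u\|^2 .$$

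By Taylor's theorem,

$$\|x+\Delta\|^p\le1+p\langle x,\Delta\rangle+\tfrac{p^2}2\|\Delta\|^2\exp(p\|\Delta\|).$$

In dimension two, $\mathbb E[\|u\|^4\exp(\|u\|^2/4)]=64$. Hence

$$\mathbb E\|x+\Delta\|^p\le1-p\eta(1-64p\eta)\sigma^2 .$$

Each such step therefore either fixes $x$ or strictly decreases its $p$-th moment. The vectors $z_i$ span $\mathbb R^2$, and there are six permutations. By homogeneity and compactness, one epoch with $a=0$ contracts the $L^p$ norm by a fixed factor below one.

The term involving $a$ adds at most $Ca$ to the $L^p$ norm per epoch. It follows that $\sup_t\mathbb E\|x_t\|^p\le C\varepsilon^{p/2}$. By Markov's inequality and a union bound,

$$\mathbb P(T_\varepsilon\le T)\le\sum_{t=1}^T\mathbb P(\|x_t\|>1/4)\le CT\varepsilon^{p/2}.$$

Taking $T=\lfloor\varepsilon^{-p/2}/(2C)\rfloor$ gives $\mathbb E\,T_\varepsilon\ge T/2\ge c\,\varepsilon^{-1/(200\eta)}$. ∎
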